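# A block active set algorithm with subexponential termination for concave and some indefinite quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

A block active set algorithm for a quadratic program with box constraints (BQP) in $n$ variables is presented. Like the algorithm BAS of Fernandes, Fischer, Júdice, Requejo and Soares, it guesses active bounds and solves strictly convex subproblems. It is assumed that no principal submatrix of the Hessian has smallest eigenvalue zero. Then, from any feasible point and without strict complementarity, the algorithm stops at a strict local minimizer after at most $2^{\sqrt{8n\lambda}+4\lambda}$ subproblems. Here $\lambda=(p+3)\log_2(3\kappa)$, where $\kappa$ is a condition number of the principal submatrices and $p$ is at most the number of positive eigenvalues. This bound does not depend on the linear term or on the box, and it is subexponential if $\lambda=o(n)$. As a consequence, an exact local minimizer of every concave BQP is found in $O(2^{7\sqrt{n\log_2 n}})$ operations, whereas BAS can need more than $2^{n/6}$ iterations. Under the exponential time hypothesis, a subexponential bound is impossible without a restriction on $p$.

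**Keywords:** quadratic programming, box constraints, active set methods, finite termination, subexponential complexity

## 1. Introduction

This paper deals with the quadratic program with box constraints (BQP)

$$f(x):=q^Tx+\tfrac12x^TMx\to\min\quad\text{subject to } x\in K:=\{x\in\mathbb R^n\mid l_i\le x_i\le u_i,\ i\in I\},\tag{1}$$

where $I:=\{1,\dots,n\}$, $n\ge2$, the matrix $M$ is symmetric, and the bounds $l_i<u_i$ are finite. Fernandes, Fischer, Júdice, Requejo and Soares [8] introduced the block active set algorithm BAS for (1) and proved that its accumulation points are stationary. By their theorem 2, BAS stops at a local minimizer once an iterate is close enough to a stationary point with strict complementarity and a positive definite reduced Hessian. That theorem neither guarantees that such a point is approached nor bounds the work needed to approach it.

Finite methods for nonconvex programs are classical [9, 11], but their general bound is the number of faces of $K$. This is $3^n$, and in the concave case the $2^n$ vertices suffice. Random sampling in the manner of Aldous [2] reduces such counts to about their square root. Ye's method [21] finds approximate stationary points in time polynomial in the inverse accuracy. Computing an exact stationary point is CLS-complete [7], and computing a local minimizer is NP-hard [1, 17]. Polynomial algorithms exist for one negative eigenvalue [17], for fixed rank [13], and under treewidth conditions [16]. We know of no earlier worst-case bound of the form $2^{o(n)}$ for finding even a stationary point of an arbitrary concave BQP.

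We give a variant of BAS whose termination theorem is global and quantitative. The only assumption is that no principal submatrix of $M$ has smallest eigenvalue zero. This holds for almost all $M$, and for every negative semi-definite $M$ after zero rows are removed. The algorithm reaches a strict local minimizer from every starting point, and the number of strictly convex subproblems is bounded in terms of $M$ alone (theorem 1). The bound is $2^{O(\sqrt{n\log n})}$ for all concave programs. For a Gaussian matrix it is $2^{O(\sqrt n\log^{3/2}n)}$ with high probability, even if $q$, $l$ and $u$ are chosen after $M$.

For general $M$, the bound is subexponential when $(p+1)\log\kappa=o(n)$, with $p$ and $\kappa$ as defined in section 2. If this product is of order $n$ or larger, no gain over enumeration is claimed. The result concerns worst-case complexity, and no numerical experiments are reported.

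Several ingredients are borrowed. The subproblems, and the choice of bounds by the sign of the gradient, come from [8]. Following negative curvature to the boundary is standard [9, 11]. Variables are grouped by magnitude in algorithms for approximate equilibria of cut games [4, 5], and gaps between magnitudes are exploited in [10]. The selection of a sparsely occupied group is the shifting argument of [14]. What yields exact termination here is a bound on chains of nearby subproblem solutions (lemma 3). It shows that the iterates never leave a trust region in which the search has once stalled (lemma 7).

The algorithm is stated in section 2. Section 3 analyses its steps, and section 4 contains the termination theorem. Section 5 treats concave programs and gives an exponential lower bound for BAS. Indefinite programs are discussed in section 6.

Throughout, $\|\cdot\|$ is the maximum norm, $\log$ is the binary logarithm, and $E$ is an identity matrix. For $J\subseteq I$, we write $x_J$ and $M_{JJ}$ for the corresponding subvector and principal submatrix, and $\mu(J)$ for the smallest eigenvalue of $M_{JJ}$. The *width* of index $i$ is $w_i:=u_i-l_i$, and $F(x):=\{i\mid l_i<x_i<u_i\}$ is the set of free indices at $x$.

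## 2. The algorithm

Call $J\subseteq I$ *definite* if it is empty or $M_{JJ}$ is positive definite. A *block* is a definite set that is maximal under inclusion, and $N$ denotes the number of blocks. A *core* is an intersection of one or more blocks. The *height* of a core $H$ is the largest $k$ for which there are cores

$$H=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_k .$$

The *depth* $p$ of $M$ is the largest height of a core. It is at most the size of a largest block, hence at most the number of positive eigenvalues of $M$. If there is only one block, as for strictly convex and for concave programs, then $p=0$.

We assume that

$$\rho:=\min_{\emptyset\ne J\subseteq I}|\mu(J)|>0,\tag{2}$$

and we put

$$\kappa:=\Big\lceil\rho^{-1}\sum_{i,j}|m_{ij}|\Big\rceil,\qquad\Theta:=(3\kappa)^{p+3},\qquad\lambda:=\log\Theta,\qquad s:=\Big\lceil\sqrt{n/(2\lambda)}\Big\rceil.\tag{3}$$

Since $|m_{ii}|\ge\rho$, we have $\kappa\ge n\ge2$. In what follows, $\rho$ may be replaced by any smaller positive number. After dividing $f$ by $\rho$, we have

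$$|v^TMd|\le\kappa\|v\|\|d\|\ \text{ for all }v,d,\qquad v^TMv\ge\|v\|^2\ \text{ if }v\text{ has definite support}.\tag{4}$$

A point $x\in K$ is *optimal on* $H\subseteq I$ if it minimizes $f$ over all points of $K$ that agree with $x$ outside $H$. It is *basic with block $F$* if it is optimal on the block $F$ and $F(x)\subseteq F$. All iterates will be basic, and one block is kept with each of them. Trial points are taken from the larger set

$$Y:=\{z\in K\mid F(z)\subseteq F\cup\{j\}\text{ for some block }F\text{ and some }j\in I\}.$$

A *subproblem* is the minimization, subject to bounds, of a quadratic function with Hessian $M_{FF}$ for a block $F$. It is strictly convex. We count it even if $F$ is empty. The algorithm is built from three procedures.

**Reduction.** Let $y\in K$. If $J:=F(y)$ is not definite, then $\mu(J)\le-1$. The Cholesky factorization of $M_{JJ}+E$ therefore breaks down and yields $d\ne0$, supported in $J$, with $d^TMd\le-d^Td$. Choose the sign of $d$ so that $\nabla f(y)^Td\le0$, and move $y$ along $d$ until a further bound becomes active. Repeat this until $F(y)$ is definite. Then extend $F(y)$ to a block $F$ and minimize over the components in $F$. The result $R(y)$ is basic. The *reduction path* is the polygon through the successive points, from $y$ to $R(y)$.

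**Sweep.** Let $x$ be basic and let $h>0$ be a *mesh*. An index $i$ is *narrow* if $w_i\le h$, *medium* if $h<w_i\le\Theta h$, and *wide* otherwise. Let $m(h)$ be the number of medium indices. The trust region is

$$T(x,h):=\{z\in K\mid\|z-x\|\le\Theta h/2\}=T_1\times\dots\times T_n .$$

For a block $F$ and an index $j$, a *cell* is a box $Q=Q_1\times\dots\times Q_n$ of the following form:

- $Q_i=T_i$ if $i\in F$ or $i$ is narrow;
- otherwise, for $i=j$, the set $Q_i$ is one of the $\Theta$ equal closed subintervals of $T_i$;
- in the remaining cases, $Q_i$ consists of a single bound $l_i$ or $u_i$ lying in $T_i$.

For each cell, fix the components outside $F$ at the lower ends of their intervals and minimize over the components in $F$ within $Q$. Let $a$ be the solution. Then move each component $i\notin F$ with $\nabla_if(a)<0$ to the upper end of $Q_i$. This gives the *candidate* of the cell. The sweep returns a candidate of least objective value, over all $F$, $j$ and cells.

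**Test.** Let $x$ be basic and $h>0$. If $x$ is not stationary, take a coordinate along which $f$ has a feasible direction of negative slope. Return the best feasible point $y$ along it with $\|y-x\|\le h$. If $x$ is stationary, consider the critical cone

$$C:=\{d\mid d_i=0\text{ if }\nabla_if(x)\ne0,\ \ d_i\ge0\text{ if }x_i=l_i,\ \ d_i\le0\text{ if }x_i=u_i\}.$$

For every block $F\supseteq F(x)$ and every $j\notin F$ with $\nabla_jf(x)=0$, solve

$$\tfrac12d^TMd\to\min\quad\text{subject to } d\in C,\quad|d_j|=1,\quad d_i=0\ \ (i\notin F\cup\{j\}).\tag{5}$$

The cone fixes the sign of $d_j$, so (5) is a subproblem. If some optimal value is negative, return $y=x+\theta d$ with the largest $\theta>0$ such that $y\in K$ and $\|y-x\|\le h$. Otherwise *accept* $x$.

**Multiscale Block Active Set algorithm (MBAS)**

*Data:* $x^0\in K$, the blocks of $M$, and the numbers in (3).

*Initialization:* Set $x=R(x^0)$ and $h=\max_iw_i$.

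*Iteration:*

*Step 1.* Let $y$ be the result of the sweep for $(x,h)$. If $f(y)<f(x)-\kappa^2h^2$, set $x=R(y)$ and repeat step 1.

*Step 2.* If no index is narrow, go to step 3. Otherwise let $\omega$ be the largest width of a narrow index, apply one of the following rules, and go to step 1.

(a) If $\omega\le h/\Theta$, set $h=\omega$.

(b) If $\omega>h/\Theta$, replace $h$ by one of $h/\Theta,\dots,h/\Theta^s$ with the fewest medium indices.

*Step 3.* Apply the test to $(x,h)$. If $x$ is accepted, stop. Otherwise set $x=R(y)$, where $y$ is the returned point, and repeat step 3.

The first lemma bounds the cost of providing the data.

**Lemma 1.** We have $N\le(n+1)^p$, and every minimal nondefinite set has at most $p+1$ elements.

*Proof.* Build a tree of definite sets with root $\emptyset$. At a node $J$, extend $J$ greedily to a block $F$. The children of $J$ are the definite sets $J\cup\{i\}$ with $i\notin F$. Every block $F^*$ is produced: if $J\subseteq F^*$ and $F\ne F^*$, then some $i\in F^*\setminus F$ gives a child contained in $F^*$.

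Consider a path from the root with blocks $F_0,\dots,F_k$ and added indices $i_1,\dots,i_k$. Then $i_t\in F_t\cap\dots\cap F_k$ and $i_t\notin F_{t-1}$. The cores $F_t\cap\dots\cap F_k$ thus increase strictly with $t$, and $k\le p$. The tree has at most $\sum_{k\le p}n^k\le(n+1)^p$ nodes.

Now let $\{j_0,\dots,j_k\}$ be minimal nondefinite. Choose a block $F_t$ containing all its elements except $j_t$. Then $j_t\notin F_t$, so the cores $F_t\cap\dots\cap F_k$ again increase strictly. Hence $k\le p$. □

The tree lists all blocks. The height of a core $H$ that is not a block is one more than the largest height of the smallest core containing $H\cup\{i\}$, over all $i\notin H$ with $H\cup\{i\}$ definite. This recursion gives $p$. By interlacing of eigenvalues, the minimum in (2) is attained at a block or at a minimal nondefinite set. The data are therefore obtained with $n^{O(p+1)}$ operations and eigenvalue estimates.

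## 3. Local analysis

We begin with the geometry of the basic points.

**Lemma 2.** If $x$ and $z$ are both optimal on a definite set $H$, then $\|x-z\|\le\kappa\|(x-z)_{I\setminus H}\|$.

*Proof.* Write $x-z=v+d$, with $v$ supported in $H$ and $d$ outside $H$. Optimality gives $\nabla f(x)^Tv\le0\le\nabla f(z)^Tv$, so $v^TM(v+d)\le0$. By (4), $\|v\|^2\le\kappa\|v\|\|d\|$, and the assertion follows. □

The next lemma says that short steps between basic points cannot add up to a long distance, however many there are.

**Lemma 3.** If $z^0,\dots,z^r$ are basic and $\|z^{t+1}-z^t\|\le\varepsilon$ for all $t$, then $\|z^r-z^0\|\le(3\kappa)^{p+1}\varepsilon$.

*Proof.* We show by induction on $k$ that $\|z^r-z^0\|\le(3\kappa)^{k+1}\varepsilon$ whenever the blocks of all the points contain a core $H$ of height at most $k$. The lemma is the case in which $H$ is the intersection of all blocks.

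Put $D:=(3\kappa)^k\varepsilon$ and fix $i\notin H$. Call a stretch of consecutive points at which $i$ is free a *run*. The blocks of a run all contain $H\cup\{i\}$, so their intersection is a core of height at most $k-1$. For $k=0$ there are therefore no runs. For $k>0$, any two points of a run are within distance $D$, by induction. There are three cases.

(i) No $z_i^t$ is at a bound. Then the whole sequence is a run, and $|z_i^r-z_i^0|\le D$.

(ii) Exactly one of the two bounds is attained. Then all $z_i^t$ lie within $D+\varepsilon$ of it, on the same side. Hence $|z_i^r-z_i^0|\le D+\varepsilon$.

(iii) Both bounds are attained. Then two points at opposite bounds are adjacent or separated by a single run. Hence $|z_i^r-z_i^0|\le w_i\le D+2\varepsilon$.

In each case $|z_i^r-z_i^0|\le3D$. Both $z^0$ and $z^r$ are optimal on $H$, so lemma 2 gives $\|z^r-z^0\|\le3\kappa D$. □

We now examine the three procedures.

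**Lemma 4.** Let $y\in K$. Every point $z$ of the reduction path from $y$ satisfies

$$f(z)\le f(y)-\frac{\|z-y\|^2}{4\kappa}.\tag{6}$$

If $y\in Y$, then the path lies in $Y$.

*Proof.* The path has at most $n+1$ segments. We claim that moving a distance $\ell$ from the start of any segment lowers $f$ by at least $\ell^2/2$. For a segment of negative curvature, this follows from $\nabla f^Td\le0$ and $d^TMd\le-\|d\|^2$.

Let the last segment lead from $y'$ to $y'+d$, and set $\varphi(\theta):=f(y'+\theta d)$. Then $\varphi'(1)\le0$, and the constant $\varphi''$ is at least $\|d\|^2$. For $\theta\in[0,1]$ we obtain

$$\varphi(\theta)-\varphi(0)\le-(\theta-\theta^2/2)\varphi''\le-\theta^2\|d\|^2/2,$$

which proves the claim.

Let $\ell_1,\ell_2,\dots$ be the distances covered on the segments up to $z$. By the Cauchy–Schwarz inequality,

$$f(y)-f(z)\ge\tfrac12\sum_t\ell_t^2\ge\frac{\|z-y\|^2}{2(n+1)}.$$

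Since $n+1\le2\kappa$, this gives (6). Before the last segment no index becomes free, and on the last segment the free indices lie in a block. This proves the second assertion. □

**Lemma 5.** A sweep solves at most $nN\Theta\,2^{m(h)}$ subproblems. Its result $y$ lies in $Y\cap T(x,h)$, and

$$f(y)\le f(z)+\kappa^2h^2\qquad\text{for all }z\in Y\cap T(x,h).\tag{7}$$

*Proof.* Each $T_i$ has length at most $\Theta h$, so it contains at most one bound if $i$ is wide. This gives the number of cells. If $i$ is narrow, then $T_i=[l_i,u_i]$. Hence all components of a candidate outside $F\cup\{j\}$ are at bounds, and $y\in Y\cap T(x,h)$.

Every $z\in Y\cap T(x,h)$, in particular $x$, belongs to some cell. Let $F$ be the block of that cell, $a$ the solution of its subproblem, $a+d'$ its candidate, and $g:=\nabla f(a)$. Write $z-a=v+d$, with $v$ supported in $F$ and $d$ outside $F$. By construction,

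$$\|d\|\le h,\qquad\|d'\|\le h,\qquad g^Tv\ge0,\qquad g^Td'\le g^Td .$$

Using (4), we get

$$f(z)-f(a)\ge g^Td-\tfrac12\kappa h^2-\kappa h\|v\|+\tfrac12\|v\|^2\ge g^Td-\tfrac12\kappa h^2-\tfrac12\kappa^2h^2$$

and $f(a+d')-f(a)\le g^Td+\frac12\kappa h^2$. Therefore $f(y)-f(z)\le\kappa h^2+\frac12\kappa^2h^2\le\kappa^2h^2$. □

The proof of the next lemma uses a minimal support argument familiar from the theory of copositive matrices [6].

**Lemma 6.** A test solves at most $nN$ subproblems. A returned point satisfies $y\in Y$, $\|y-x\|\le h$ and $f(y)<f(x)$. An accepted point $x$ is stationary and satisfies

$$d^TMd>0\qquad\text{for all }d\in C\setminus\{0\}.\tag{8}$$

*Proof.* The first two statements follow from the construction, since $\nabla f(x)^Td=0$ on $C$.

Suppose that $x$ is stationary and (8) fails. Among all $d\in C\setminus\{0\}$ with $d^TMd\le0$, choose one for which $J:=F(x)\cup\operatorname{supp}d$ is minimal. Then $J$ is not definite. As $F(x)$ is definite, there is an index $j\in J\setminus F(x)$. The gradient vanishes on $J$, and all sign constraints of $C$ on $J$ hold strictly at $d$.

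Let $J'\subseteq J$ be nondefinite. By (2), there is a vector $v$ supported in $J'$ with $v^TMv<0$. Choose its sign so that $d^TMv\le0$. Then $(d+tv)^TM(d+tv)<0$ for all $t>0$, and $d+tv\in C$ for small $t>0$.

Assume that this applies to $J'=J\setminus\{j\}$. If $v\in C$, then $v$ contradicts the minimality of $J$. Otherwise there is a largest $t>0$ with $d+tv\in C$. At this $t$ a component in $J\setminus F(x)$ vanishes, which again contradicts minimality. Hence $J\setminus\{j\}$ is definite. It lies in a block $F\supseteq F(x)$, and $j\notin F$ because $J$ is not definite.

Finally take $J'=J$ and a small $t>0$. A positive multiple of $d+tv$ is feasible for (5) and has negative value. Thus $x$ is not accepted. □

Condition (8) is the usual second-order sufficient condition: a stationary point that satisfies it is a strict local minimizer [20, theorem 12.6]. It does not require strict complementarity.

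## 4. Global termination

A *phase* consists of the sweeps made with one mesh. It is of kind (a) or (b) according to the rule in step 2 that produced the mesh. The first phase counts as one of kind (a). By lemma 4, the objective values of successive iterates decrease strictly.

**Lemma 7.** Let a phase with mesh $h$ end at the iterate $c$. Then every later iterate $x$ satisfies

$$x\in T(c,h)\qquad\text{and}\qquad f(x)\ge f(c)-2\kappa^2h^2 .$$

*Proof.* The last sweep of the phase returned a point of value at least $f(c)-\kappa^2h^2$. By (7),

$$f(z)\ge f(c)-2\kappa^2h^2\qquad\text{for all }z\in Y\cap T(c,h).\tag{9}$$

We show by induction that every later step has length at most $3\kappa^2h$. Suppose this holds for the steps from $c$ to the current iterate $x$. Lemma 3 gives

$$\|x-c\|\le(3\kappa)^{p+1}\,3\kappa^2h=\Theta h/3.\tag{10}$$

The next iterate is $R(y)$, where $y\in Y$ and $f(y)<f(x)\le f(c)$. Moreover $\|y-x\|\le h$. For a sweep this holds because its mesh is at most $h/\Theta$, and for a test it holds by lemma 6.

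Suppose the reduction path contained a point $z$ with $\|z-y\|=2\kappa^2h$. Then $z\in Y$ by lemma 4. Since $\Theta\ge18\kappa^2$, we would have

$$\|z-c\|\le\Theta h/3+3\kappa^2h\le\Theta h/2 .$$

On the other hand, (6) would give $f(z)\le f(y)-\kappa^3h^2<f(c)-2\kappa^2h^2$, contrary to (9).

The path is continuous, so it stays within $2\kappa^2h$ of $y$. Hence $\|R(y)-x\|\le3\kappa^2h$, which completes the induction. Now (10) holds for all later iterates, and (9) applies to them. □

**Lemma 8.** In every run of algorithm MBAS:

(1) each mesh satisfies $m(h)\le n/s$;

(2) there are at most $n$ phases of each kind;

(3) a phase of kind (b) has at most $2\Theta^{2s}$ sweeps;

(4) a phase of kind (a) has at most $2N2^{n/s}$ sweeps, and there are at most $N2^{n/s}$ tests.

*Proof.* (1) The first mesh has no medium index. The same is true after rule (a), because no width lies in $(\omega,h]\supseteq(\omega,\Theta\omega]$. Under rule (b), the $s$ meshes considered have pairwise disjoint sets of medium indices.

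(2) Each use of rule (b) takes the mesh below the width $\omega$, so it occurs at most $n$ times. In a phase of kind (a) the mesh equals a width, so this phase can only be followed by rule (b), and some index is still narrow. Hence these phases have different numbers of narrow indices, all between $1$ and $n$.

(3) Let $h$ be the previous mesh and $h'\ge h\Theta^{-s}$ the present one. By lemma 7, $f$ can decrease by at most $2\kappa^2h^2$ during the phase. Every successful sweep lowers it by more than $\kappa^2h'^2$. There are thus fewer than $2\Theta^{2s}$ successful sweeps, followed by one unsuccessful sweep.

(4) Let the preceding phase have mesh $h$ and end at $c$. Define the *type* of an iterate to be its block $F$ together with its components $x_i$ for which $i\notin F$ and $w_i>h$. These components are bounds, and by lemma 7 the iterates from $c$ onwards lie in $T(c,h)$. At most $N2^{m(h)}\le N2^{n/s}$ types occur among them.

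Consider a phase of kind (a) with mesh $h'$. Every width not exceeding $h$ is at most $h'$. By lemma 2, two iterates $x,z$ of the same type satisfy $\|x-z\|\le\kappa h'$, so $z\in T(x,h')$. If $x^+$ is the successor of $x$ in the phase, then (7) gives

$$f(x^+)\le f(z)+\kappa^2h'^2 .$$

Every iterate of the phase after $x^+$ has a value below $f(x^+)-\kappa^2h'^2$, so none of them is $z$. Each type therefore occurs at most twice, and one sweep is made at each iterate. The same argument applies to the first phase, with the block alone as type.

In step 3 all widths exceed $h$, so the type determines the iterate. Since $f$ decreases strictly, each type is tested at most once. □

These estimates yield the main result.

**Theorem 1.** Let $M$ satisfy (2), and let $\lambda=(p+3)\log(3\kappa)$. For all $q$, all finite bounds $l<u$ and every $x^0\in K$, algorithm MBAS stops at a strict local minimizer $\bar x$ of (1) with $f(\bar x)\le f(x^0)$. It solves at most

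$$2^{\sqrt{8n\lambda}+4\lambda}\tag{11}$$

strictly convex subproblems. In particular, this number is $2^{o(n)}$ if $(p+1)\log\kappa=o(n)$.

*Proof.* By lemma 8 the algorithm stops, and by lemma 6 the last iterate is a strict local minimizer. The objective value never increases.

Put $B:=2^{\sqrt{2n\lambda}}$. The choice of $s$ gives $2^{n/s}\le B$ and $\Theta^{2s}\le\Theta^2B$. Lemma 1 and $\kappa\ge n$ give $N\le(3\kappa)^p\le\Theta/(27n^3)$. By lemma 8, the number of sweeps and tests is at most

$$2n\Theta^2B+(2n+1)NB\le3n\Theta^2B .$$

Each of them, together with the subsequent reduction, solves at most $nN\Theta B+1\le2nN\Theta B$ subproblems. With the initial reduction, the total is at most

$$1+6n^2N\Theta^3B^2\le\Theta^4B^2,$$

which equals (11). □

The remaining arithmetic work of MBAS is at most (11) times a polynomial in $n$.

For rational data, one may replace $\rho$ by a power of two in $[\rho/4,\rho]$, which changes $\lambda$ by at most a constant factor. All numbers then have polynomial length. Indeed, each iterate is determined by its active bounds, each mesh is a width divided by at most $ns$ factors $\Theta$, and a reduction has at most $n+1$ steps. Convex quadratic programs are solvable exactly in polynomial time [18]. The running time in the Turing model, including the computation of the data, is therefore $2^{O(\sqrt{n\lambda}+\lambda)}$ times a polynomial in the input length.

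Since $x^0$ is arbitrary, MBAS can also be started from the last iterate of a truncated run of BAS.

## 5. Concave programs

For concave programs, theorem 1 requires no assumption on the data.

**Corollary 1.** If $M$ is negative semi-definite, an exact local minimizer of (1) can be computed with $O(2^{7\sqrt{n\log n}})$ arithmetic operations and comparisons, and $n$ square roots.

*Proof.* If $m_{ii}=0$, then row and column $i$ of $M$ vanish. As in [8], the variable is set to a bound that minimizes $q_ix_i$ and is removed. We may assume that at least two variables remain. Scale them so that $m_{ii}=-1$. Then $|m_{ij}|\le1$ and $\mu(J)\le-1$ for all nonempty $J$, so $\rho=1$ and $\kappa\le n^2$.

The only block is empty. Hence $p=0$ and all subproblems are trivial. Now $\lambda\le6\log n+O(1)$, and the assertion follows from (11) because $\sqrt{48}<7$. □

The scaling can make the widths arbitrarily different, even if $K$ is the unit cube. It is thus essential that (11) does not involve $l$ and $u$.

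No such bound holds for BAS itself. Let $f$ be strictly concave, and suppose that all partial derivatives at the vertices exceed the tolerance $\delta$ of [8] in absolute value. From a vertex, BAS then takes a unit step that sets every $x_i$ to $l_i$ if $\nabla_if>0$, and to $u_i$ if $\nabla_if<0$ [8, sections 2 and 5]. This is the synchronous iteration of a symmetric threshold network. Exponential transients of such networks are known [12]. We give a construction that also ensures strict concavity.

**Proposition 1.** For every $n=6L+1$ with $L\ge1$, there is a strictly concave program on $[0,1]^n$ for which BAS, started at $0$, needs more than $2^{n/6}$ iterations.

*Proof.* For $k=1,\dots,L$, level $k$ consists of the variables $a_k,b_k,c_k,\alpha_k,\beta_k,\gamma_k$, in this order. Level $0$ consists of $c_0$. Number the variables $x_1,\dots,x_n$ from level $L$ down to level $0$. Put $r_L:=1$, $t_L:=0$ and

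$$r_{k-1}:=\alpha_k-\beta_k+\gamma_k,\qquad t_{k-1}:=a_k-b_k+c_k .$$

To a variable $x_i$ of level $k$ attach the affine function $\ell_i$, equal to $5(r_k-1)$ plus the following term:

| $a_k$ | $b_k$ | $c_k$ | $\alpha_k$ | $\beta_k$ | $\gamma_k$ | $c_0$ |
|---|---|---|---|---|---|---|
| $0$ | $a_k-1$ | $b_k-1+t_k$ | $1$ | $2a_k-1$ | $2b_k-1$ | $1+t_0$ |

Each $\ell_i$ depends only on earlier variables, with integer coefficients of absolute value at most $5$. Let $\sigma_i=1$ for the variables $b_k$ and $\sigma_i=-1$ otherwise. With $\varepsilon=10^{-3}$, define

$$-f(x):=\sum_i\varepsilon^ix_i\big(\tfrac12x_i+\ell_i(x)\big)+\varepsilon^{n+1}\sum_i\sigma_ix_i .$$

After symmetric scaling to unit diagonal, the off-diagonal entries of $-M$ are at most $5\varepsilon^{|i-j|/2}$ in absolute value. By diagonal dominance, $f$ is strictly concave. At a vertex, the sign of

$$-\nabla_if=\varepsilon^i(x_i+\ell_i)+\sum_{j>i}\varepsilon^jx_j\frac{\partial\ell_j}{\partial x_i}+\varepsilon^{n+1}\sigma_i$$

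is that of its first nonzero term. No derivative vanishes there, and we multiply $f$ by a constant so that all of them exceed $\delta$ in absolute value.

The formula gives the following rules. If $r_k=0$, all of level $k$ is zero after the next iteration. If level $k\ge1$ starts from zero while $r_k=1$ and $t_k=0$, then:

- $\alpha_k$ rises to $1$ at once, $\beta_k$ rises one iteration after $a_k$, and $\gamma_k$ rises one iteration after $b_k$;
- $a_k$ rises when $c_{k-1}=1$;
- $b_k$ rises when $a_k=1$ and $c_{k-1}=0$;
- $c_k$ rises when $b_k=1$ and $c_{k-1}=1$.

Under the same conditions on level $0$, the variable $c_0$ rises at once. Variables that have risen stay at $1$ while $r_k=1$ and $t_k\ge0$.

Suppose that level $k$ is zero at times $\tau-1$ and $\tau$, and that from time $\tau$ on we have $r_k=1$ and $t_k=0$ as long as $c_k=0$. We claim that $c_k$ first equals $1$ at time $\tau+S_k$, where $S_k:=2^{k+3}-7$. This is clear for $k=0$.

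For $k\ge1$, level $k-1$ is zero at times $\tau$ and $\tau+1$. From time $\tau+1$ on, only $\alpha_k$ is nonzero in level $k$ until $c_{k-1}$ rises. By induction, this happens at time $\tau':=\tau+1+S_{k-1}$.

Then $a_k=1$ at time $\tau'+1$ and $\beta_k=1$ at time $\tau'+2$, which makes $r_{k-1}=0$. Level $k-1$ returns to zero at time $\tau'+3$. Next $b_k=1$ at time $\tau'+4$ and $\gamma_k=1$ at time $\tau'+5$. At both times level $k-1$ is still zero, and now $r_{k-1}=1$ and $t_{k-1}=0$ again. By induction, $c_{k-1}$ rises at time $\tau'+5+S_{k-1}$, and $c_k$ follows one iteration later. The elapsed time is $2S_{k-1}+7=S_k$, as claimed.

Apply the claim with $k=L$ and $\tau=0$, regarding all variables as zero at time $-1$. Then BAS makes at least $2^{L+3}-7>2^{n/6}$ iterations. □

## 6. Indefinite programs

We finally estimate $\lambda$ for three classes of matrices that may be indefinite. Each estimate holds simultaneously for all $q$, $l$, $u$ and $x^0$.

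**Corollary 2.**

(1) Suppose that $M$ has no zero diagonal entry and that $\{i\mid m_{ii}>0\}$ is definite. Then (2) holds, and MBAS solves at most $2^{O(\sqrt{n\log\kappa}+\log\kappa)}$ subproblems.

(2) Suppose that $M$ satisfies (2), has integer entries bounded by a fixed polynomial in $n$, and has at most $r$ positive eigenvalues. Then $\lambda=O((r+1)^2\log n)$. In particular, (11) is $2^{o(n)}$ if $r=o(\sqrt{n/\log n})$.

(3) Let the entries $m_{ij}$, $i\le j$, be independent standard normal variables. With probability tending to one as $n\to\infty$, condition (2) holds and MBAS solves at most $2^{O(\sqrt n\log^{3/2}n)}$ subproblems.

*Proof.* (1) The given set is the only block, so $p=0$. Every nondefinite set $J$ contains an index with $m_{ii}<0$, so $\mu(J)<0$.

(2) Blocks have at most $r$ elements. Hence $p\le r$, and $\rho=|\mu(J)|$ for some $J$ with $|J|\le r+1$. The product of the nonzero eigenvalues of $M_{JJ}$ is a nonzero integer, and each of them is at most $n^{O(1)}$ in absolute value. Thus $\rho\ge n^{-O(r)}$.

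(3) Let $k:=\lceil30\ln n\rceil$. For a principal submatrix $A$ of order $k$, let $g(A)$ be its distance from the positive semi-definite cone in the Frobenius norm. We have

$$g(A)+g(-A)\ge\|A\|_{\rm Frob}\ge k^{-1}\sum_{i,j}|a_{ij}|,$$

so $\mathbb Eg\ge k/\sqrt{2\pi}$ by symmetry. The function $g$ is $\sqrt2$-Lipschitz in the independent entries with respect to the Euclidean norm. For such a function, Gaussian concentration [3, theorem 5.6] gives $\Pr(g\le\mathbb Eg-t)\le e^{-t^2/4}$. Hence $A$ is positive definite with probability at most $e^{-k^2/(8\pi)}$.

Since $n^ke^{-k^2/(8\pi)}\to0$, with probability tending to one no set of size $k$ is definite. In that event $p<k$, and the minimum in (2) is attained at a set of size at most $k$.

Now let $|J|\le k$, and let $\xi$ be the mean of the diagonal entries of $M_{JJ}$. It is normal with variance $1/|J|$ and independent of $M_{JJ}-\xi E$. Therefore $\Pr(|\mu(J)|\le\eta)\le\eta\sqrt k$. Take $\eta=(n+1)^{-k-1}$ and sum over the at most $(n+1)^k$ sets $J$. It follows that $\rho\ge\eta$ with probability tending to one. By Markov's inequality, the same is true of $\sum|m_{ij}|\le n^3$. Thus $\log\kappa=O(\log^2n)$ and $\lambda=O(\log^3n)$. □

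For polynomially bounded $\kappa$, theorem 1 gives a subexponential bound whenever $p=o(n/\log n)$. The following variant of the reduction in [1] shows that this range cannot be extended to all $p\le n$.

**Proposition 2.** Under the exponential time hypothesis, no algorithm finds a local minimizer of every rational program (1) satisfying (2) and $\kappa=O(n^3)$ in time $2^{o(n)}$ times a polynomial in the input length.

*Proof.* Let $A$ be the adjacency matrix of a graph on $n$ vertices with stability number $\alpha$. Let $1\le k\le n$ be an integer and $e$ the vector of ones. Take

$$K=[0,1]^n,\qquad q=0,\qquad M=E+2A-\big(k+\tfrac12\big)^{-1}ee^T .$$

If $J$ contains an edge, the difference of the two corresponding unit vectors shows that $\mu(J)\le-1$. If $J$ is stable, then $\mu(J)=1-|J|/(k+\frac12)$. Hence $\rho\ge1/(2k+1)$ and $\kappa=O(n^3)$.

The Motzkin–Straus theorem [19] states that $x^T(E+A)x\ge(e^Tx)^2/\alpha$ for $x\ge0$. If $\alpha\le k$, then $f>0$ on $K\setminus\{0\}$, and by homogeneity the origin is the only local minimizer. If $\alpha>k$, then $f$ is negative on the positive multiples of the indicator vector of a stable set of size $k+1$. In that case the origin is not a local minimizer.

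Any local minimizer thus decides whether $\alpha>k$. Under the exponential time hypothesis, this cannot be done in time $2^{o(n)}$ [15]. □

Proposition 2 does not show that the dependence on $\kappa$ is necessary. We leave open whether a subexponential bound holds for all matrices with a fixed number of positive eigenvalues, regardless of their conditioning. Corollary 1 settles the case in which this number is zero.
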